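\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,latexsym}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\par\noindent{\sc Proof.} }{ $\Box$\par\medskip}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\Eq}{\mathcal{E}}

\title{Occur-check free runs of unification,\\ a dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The occur-check may be omitted for an equation set when some run of the
Martelli-Montanari unification algorithm does not fail on this check. This
condition, due to Drabent, is called WNSTO. We ask when it is also necessary,
and how difficult it is to recognize.

The two questions turn out to have a common answer. Fix an alphabet of
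function symbols, and a bound on the number of occurrences of each variable.
If the bound is at most two, or the alphabet consists of a single symbol, or
of constants and at most one unary symbol, then WNSTO is necessary and is
decidable in polynomial time. In every other case it is not necessary, and it
is NP-complete. The older condition NSTO, which refers to all the runs,
changes from polynomial to coNP-complete at the same boundary.
\end{abstract}

\section{Introduction}

Prolog unifies terms without the occur-check. The classical justification for
this is to show that the equation sets which arise are NSTO (not subject to
occur-check) \cite{DFT91,Apt97}: no run of the nondeterministic
Martelli-Montanari algorithm (MMA) fails on the check. Drabent \cite{Dra21a}
proved that one such run is enough, and applied this to an $n$ queens program.
The weaker condition was later named WNSTO (weakly NSTO), and syntactic
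criteria implying it were found \cite{Dra21b,Dra22}.

Let us call an equation set {\em safe} if unification without the occur-check
treats it correctly. Thus
\[
  \mbox{NSTO}\ \Longrightarrow\ \mbox{WNSTO}\ \Longrightarrow\ \mbox{safe}.
\]
To use the second implication one needs a suitable run. Does each safe set
have one? And how difficult is it to tell whether a given set does?

The complexity of both ends of the chain is known. Safety is decidable in
polynomial time, by unification over finite and over infinite terms
\cite{Hue76,PW78}. NSTO is coNP-complete; the hardness was shown by Apt, van
Emde Boas and Welling \cite{AEW94}, and the upper bound by Krysta and
Pacholski \cite{KP99}. We are not aware of any such result on WNSTO, or of a
classification of the tractable cases of NSTO.

In this paper we answer both questions for each alphabet and each bound on the
number of occurrences of a variable. Section~\ref{sec.runs} describes the runs
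of MMA in terms of the bindings they make. In Section~\ref{sec.easy} we show
that WNSTO coincides with safety if each variable occurs at most twice, and
also over two kinds of degenerate alphabets. In Section~\ref{sec.hard} we show
that in all the remaining cases WNSTO differs from safety and is NP-complete.
Two unary symbols and three occurrences of each variable suffice. The same
boundary is obtained for NSTO, which sharpens the theorem of \cite{AEW94}. We
also show that WNSTO is polynomial for each fixed number of variables but,
when lists are available, W[1]-hard in this parameter.
Section~\ref{sec.programs} draws consequences for programs.

\paragraph{Preliminaries.}
The terminology is that of \cite{Apt97}. Equation sets are finite, and their
terms are written out in full. An equation between two atoms with the same
predicate symbol stands for the set of equations between their arguments. Each
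\_ denotes a new variable. MMA repeatedly chooses an equation and performs the
corresponding action:
\begin{center}
\small
\begin{tabular}{l@{\ \ }p{.45\textwidth}p{.41\textwidth}}
(1) & $f(s_1,\ldots,s_n)=f(t_1,\ldots,t_n)$ & replace it by $s_1=t_1,\ldots,s_n=t_n$\\
(2) & $f(\ldots)=g(\ldots)$, where $f\neq g$ & fail\\
(3) & $X=X$ & delete it\\
(4) & $t=X$, where $t$ is not a variable & replace it by $X=t$\\
(5) & $X=t$, where $X\notin\Var(t)$ and $X$ occurs elsewhere
    & apply $\{X/t\}$ to the other equations\\
(6) & $X=t$, where $X\in\Var(t)$, $X\neq t$ & fail
\end{tabular}
\end{center}
Each run is finite, and it fails iff its input is not unifiable. A run is {\em
occur-check free} if it does not perform (6). A set is {\em NSTO} if all its
runs are occur-check free, and {\em WNSTO} if at least one is.

Following \cite{Dra21a}, an {\em i-solution} of an equation set is a solution
in possibly infinite terms. We write $f^\omega$ for $f(f(\cdots))$. A set
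$\{X_1=t_1,\ldots,X_n=t_n\}$, with distinct variables $X_i$ and non-variable
terms $t_i$, has an i-solution \cite[Lemma 10]{Dra22}. The standard algorithm
without the occur-check \cite{Col82} terminates, preserves the i-solutions,
and fails iff there are none \cite[Lemmas 7, 9, 10]{Dra22}. So, formally, $E$
is {\em safe} if it is unifiable or has no i-solution.

By $\Eq(\Sigma,k)$, where $k\in\{1,2,\ldots,\infty\}$, we denote the class of
equation sets over an alphabet $\Sigma$ in which each variable occurs at most
$k$ times. Constants count as function symbols. We say that $\Sigma$ is {\em
poor} if it consists of a single symbol, or of constants and at most one unary
symbol. Otherwise it is {\em rich}.

\section{Runs as sequences of bindings}
\label{sec.runs}

A run of MMA may be exponentially long. However only the bindings it makes are
of importance. Restricting attention to them leads, essentially, to the
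Nondeterministic Robinson Algorithm \cite{Apt97}.

The set $D(s=t)$ of {\em disagreement pairs} (briefly, pairs) is empty if $s$
and $t$ are the same variable. It is $\bigcup_i D(s_i=t_i)$ if $s$ is
$f(s_1,\ldots,s_n)$ and $t$ is $f(t_1,\ldots,t_n)$. Otherwise it is $\{s=t\}$.
Pairs are unordered. Let $D(E)$ be the union of $D(e)$ for $e\in E$. The sets
$E$ and $D(E)$ have the same i-solutions and, by induction on terms,
\[
  D(E\theta)=D(D(E)\theta). \tag{$*$}
\]
There are three kinds of pairs. A {\em clash} consists of two non-variable
terms. A pair $X=t$ is a {\em loop} if $X\in\Var(t)$, and is {\em open}
otherwise.

\begin{definition}\rm
The empty substitution $\epsilon$ is {\em reachable} for $E$. If $\theta$ is
reachable and $X=t$ is an open pair of $D(E\theta)$, then $\theta\{X/t\}$ is
reachable, and is said to be obtained by a {\em step}. No other substitutions
are reachable. A sequence of steps is {\em complete} if it cannot be extended.

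$E$ {\em can clash} ({\em can loop}) if $D(E\theta)$ contains a clash (a loop)
for some reachable $\theta$.
\end{definition}

The following properties will often be used.
\begin{itemize}
\item[(a)] A step removes a variable from $E\theta$ and introduces none. So
there are at most $|\Var(E)|$ steps in a sequence, and $Z\theta=Z$ for each
$Z\in\Var(E\theta)$.
\item[(b)] If $\varphi$ is an i-solution of $X=t$ then
$\{X/t\}\varphi=\varphi$. Hence $\theta\varphi=\varphi$ for each i-solution
$\varphi$ of $E$ and each reachable $\theta$. Thus $E\theta$ has an i-solution
iff $E$ has one, and a set with an i-solution cannot clash.
\item[(c)] By $(*)$, whether $E$ can clash (loop) depends only on $D(E)$. If a
subset of $E$ can clash (loop) then so can $E$. A union of variable disjoint
sets can clash (loop) iff one of them can.
\end{itemize}

\begin{lemma}\label{lem.runs}
Some run of MMA on $E$ ends with action (2) iff $E$ can clash. Some run ends
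with action (6) iff $E$ can loop.

Hence $E$ is unifiable iff it can neither clash nor loop, $E$ is NSTO iff it
cannot loop, and $E$ is WNSTO iff it is unifiable or can clash.
\end{lemma}

\begin{proof}
Say that an equation set {\em represents} $\theta$ if it is of the form $S\cup
F$, where $D(F)$ is a variant of $D(E\theta)$, and each left hand side in $S$
is a variable occurring only once in $S\cup F$. So $E$ represents $\epsilon$.

No action applies to an equation of $S$. Actions (1), (3), (4) do not change
$D(F)$. Action (5) selects an open pair of $D(F)$; we move this equation to
$S$ and, by $(*)$, the result represents a substitution obtained from $\theta$
by a step. So each set in a run represents a reachable substitution. An
equation selected by (2) is a clash of $D(F)$, and one selected by (6) is a
loop of $D(F)$.

Conversely, let a set in some run represent $\theta$. Perform (1), (3), (4) as
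long as possible. Now each pair of $D(F)$ is an equation of $F$, with a
variable on the left unless it is a clash. So a clash enables (2), and a loop
enables (6). A step on an open pair is simulated by (5) or, if the variable
does not occur elsewhere, by just moving the equation to $S$. (A pair of two
variables may be oriented in the opposite way than in the step. This only
replaces the result by a variant.) By induction, each reachable substitution
is represented in some run, and the lemma follows.
\end{proof}

The next lemma employs the usual sharing of subterms. For NSTO, its first
claim is the result of \cite{KP99}.

\begin{lemma}\label{lem.NP}
WNSTO is in NP, and NSTO is in coNP. For a set of size $N$ with $v\geq1$
variables, both are decidable in time $N^{O(v)}$. The kinds of the pairs left
by some complete sequence of steps can be computed in polynomial time.
\end{lemma}

\begin{proof}
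Represent $E$ as an acyclic graph with one node for each distinct subterm, and
two pointers for each equation. A step $\{X/t\}$ is made by redirecting all
the arcs and pointers leading to $X$ to the node of $t$. No node is added, and
no cycle is created since $X\notin\Var(t)$. So $E\theta$ is represented with
at most $N$ nodes.

Each element of $D(E\theta)$ is then given by two nodes. All of them are found
by a search among the at most $N^2$ pairs of nodes, which starts from the
equations and follows the definition of $D$. Loops are told from open pairs by
reachability in the graph. Thus a step takes polynomial time, and can be
chosen in at most $N^2$ ways. By (a), there are at most $v$ steps. As
unifiability is decidable in polynomial time, it remains to apply
Lemma~\ref{lem.runs}.
\end{proof}

\section{When WNSTO is necessary}
\label{sec.easy}

Here we deal with the cases in which the theorem of \cite{Dra21a} can be
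reversed. Let us call a syntactic object {\em quadratic} if no variable occurs
in it more than twice. The second part of the next proof resembles the
confluence argument for interaction nets \cite{Laf90}.

\begin{proposition}\label{prop.two}
Each safe quadratic equation set is WNSTO. For quadratic sets, NSTO is
decidable in polynomial time.
\end{proposition}

\begin{proof}
Let $E$ be quadratic. A step on $X=t$ deletes this pair, and puts a copy of
$t$ in at most one other place. So $F=D(E\theta)$ is quadratic for each
reachable $\theta$. A loop $X=t$ of $F$ contains both occurrences of $X$.
Hence no later step binds $X$, and the pair remains a loop for ever.

Assume that $E$ cannot clash, and take a complete sequence of steps. It leaves
only loops $X_1=t_1,\ldots,X_n=t_n$, where $n\geq0$. By the above, the $X_i$
are distinct. So the loops have an i-solution and, by (b), so has $E$. If $E$
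is safe then it is unifiable. This proves the first claim.

For the second one, we show that all the complete sequences starting from $F$
agree on whether they leave a loop. We use induction on $|\Var(F)|$. Let two
of them begin with steps $\{X/t\}$ and $\{Y/u\}$, producing the sets of pairs
$F_1$ and $F_2$. There are three cases.
\begin{itemize}
\item $X$ is $Y$. Either the steps are the same, or $X=t$ and $X=u$ contain
both occurrences of $X$, and each step replaces these two pairs by $D(t=u)$.
So $F_1=F_2$.
\item $X$ is not $Y$, $Y\in\Var(t)$ and $X\in\Var(u)$. If $t$ is $Y$ and $u$
is $X$ then $F_1,F_2$ are variants. Otherwise $F_1$ contains the loop
$Y=u\{X/t\}$, and $F_2$ contains the loop $X=t\{Y/u\}$.
\item $X$ is not $Y$ and, say, $Y\notin\Var(t)$. Then $Y=u\{X/t\}$ is open in
$F_1$, and $X=t$ is open in $F_2$. The steps on these pairs lead to the same
set, as $\{X/t\}\{Y/u\{X/t\}\}=\{Y/u\}\{X/t\}$.
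\end{itemize}
In each case the two sequences agree, by the induction hypothesis for $F_1$
and $F_2$. As loops never disappear, $E$ can loop iff an arbitrarily chosen
complete sequence leaves a loop. Now Lemma~\ref{lem.NP} applies.
\end{proof}

\begin{proposition}\label{prop.poor}
Over a poor alphabet, each safe equation set is WNSTO, and NSTO is decidable
in polynomial time.
\end{proposition}

\begin{proof}
Assume that there is a single symbol. Then there is exactly one ground,
possibly infinite, term. Mapping all the variables to it solves any $E$. So
$E$ cannot clash, and each of the three properties (NSTO, WNSTO, safe) is
equivalent to unifiability.

It remains to consider constants and one unary symbol $f$; this covers also
the sets in which $f$ does not occur. Make steps $\{X/t\}$ with a ground $t$
as long as possible. If $E$ cannot clash then each remaining pair is of the
form $X=f^m(Y)$. Mapping all the variables to $f^\omega$ solves these pairs,
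so $E$ has an i-solution. Thus a safe $E$ can clash or is unifiable.

Let $E'$ consist of those equations of $E$ in which neither side is ground. We
show that $E$ is NSTO iff $E'$ is unifiable. Only $f$ occurs in $E'$, so it
cannot clash. Hence if $E'$ is not unifiable then it can loop, and so can $E$.

Let $\sigma$ unify $E'$. Call an equation {\em harmless} if it has a ground
side or is unified by $\sigma$. All the equations of $E$ are harmless, and so
are the pairs of a harmless equation. Consider a step on a harmless pair
$X=t$. If $t$ is ground then each term changed by the step becomes ground.
Otherwise $\{X/t\}\sigma=\sigma$. In both cases harmless equations remain
harmless. As a loop is not harmless, $E$ cannot loop.
\end{proof}

\section{WNSTO is hard to recognize}
\label{sec.hard}

We begin with an example. Let $f,g$ be unary, and
\[
  E_0=\{\,X=f(X),\ X=Y,\ Y=g(Y)\,\}.
\]
This set has no i-solution, so it is safe. The only steps are $\{X/Y\}$ and
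$\{Y/X\}$, and each of them leaves two loops. So $E_0$ cannot clash, and is
not WNSTO. MMA never compares $f(Y)$ with $g(Y)$, as it may bind $Y$ to
neither of them. Our main result says that wherever this phenomenon is
possible, it is difficult to find out how MMA may fail.

\begin{theorem}\label{th.main}
Consider the class $\Eq(\Sigma,k)$.
\begin{enumerate}
\item If $k\leq2$ or $\Sigma$ is poor, then a set from the class is WNSTO iff
it is safe. Both WNSTO and NSTO are decidable in polynomial time.
\item If $k\geq3$ and $\Sigma$ is rich, then some safe set from the class is
not WNSTO. WNSTO is NP-complete, and is NP-hard already for safe sets. NSTO is
coNP-complete, and is coNP-hard already for WNSTO sets.
\end{enumerate}
\end{theorem}

We first prove the lower bounds for two unary symbols, and then carry them
over to the other rich alphabets.

\paragraph{Two unary symbols.}
Over $\{f,g\}$ each term contains exactly one variable. So an equation set may
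be seen as an undirected graph. Its vertices are the variables, and each
equation is an edge joining the variables of its two sides. Steps build a
forest in this graph.

\begin{lemma}\label{lem.forest}
Let $E$ be over $\{f,g\}$, and $\theta$ be reachable. There is a forest
$T\subseteq E$ unified by $\theta$ and such that, for $X,Y\in\Var(E)$, the
terms $X\theta$ and $Y\theta$ contain the same variable iff $X$ and $Y$ are
connected in $T$.
\end{lemma}

\begin{proof}
For $\epsilon$ take $T=\emptyset$. An open pair of $D(E\theta)$ is the only
element of $D(e\theta)$, for some $e\in E$ such that the sides of $e\theta$
contain distinct variables. So $e$ joins two components of $T$. The step
unifies $e\theta$, and replaces one of these two variables by a term
containing the other. Thus $T\cup\{e\}$ is the required forest.
\end{proof}

Below, $h(X)$ denotes the number of function symbols in $X\theta$.

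\begin{proposition}\label{prop.clash}
It is NP-hard to decide whether a set from $\Eq(\{f,g\},3)$ can clash.
\end{proposition}

\begin{proof}
Existence of a Hamiltonian cycle is NP-complete for directed graphs with all
indegrees and outdegrees at most two \cite{Ple79}. Given such a graph, replace
each vertex $v$ by an arc $(v^-,v^+)$, and each original arc $(u,v)$ by
$(u^+,v^-)$. Then, for one vertex $w$, replace $(w^-,w^+)$ by $(a,w^+)$, where
$a$ is a new vertex. In the resulting graph $G$ each vertex is incident with
at most three arcs, and $a$ with one. No arc leaves $w^-$, so a Hamiltonian
path of $G$ must end there. Thus $G$ has a Hamiltonian path from $a$ iff the
original graph has a Hamiltonian cycle.

Let $G$ have $n$ vertices. Let $E$ consist of
\[
  X_u=f(X_v)\ \mbox{ for each arc $(u,v)$ of $G$,}
  \qquad\mbox{and}\qquad X_a=f^{n-2}(g(X_a)).
\]
Call the last equation $e$. No variable occurs in $E$ more than three times.

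Let $a=v_1,\ldots,v_n$ be a Hamiltonian path. The steps
$\{X_{v_i}/f(X_{v_{i+1}})\}$ can be made for $i=1,\ldots,n-1$, in this order.
They bind $X_a$ to $f^{n-1}(X_{v_n})$, and then $e$ yields a clash.

Conversely, let $\theta$ be reachable and $D(E\theta)$ contain a clash.
Equation $e$ never yields an open pair, as its sides always contain the same
variable. So $g$ does not occur in $\theta$, and the clash comes from $e$. Let
$X_a\theta$ be $f^{h(X_a)}(Z)$. If $h(X_a)\leq n-2$ then $e$ yields a loop.
Hence $h(X_a)\geq n-1$.

By (a), $Z\theta=Z$. So $h(Z)=0$, and the forest of Lemma~\ref{lem.forest}
contains a simple path from $X_a$ to $Z$. The path has at most $n-1$ edges,
and $\theta$ unifies them. So $h$ decreases by one when the path follows an
arc of $G$, and increases by one when it goes against an arc. As the total
decrease is at least $n-1$, the path has $n-1$ edges and follows all of them.
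It is a Hamiltonian path from $a$.
\end{proof}

For loops we encode satisfiability by two paths that compete for edges. This
device is familiar from multicommodity flows \cite{EIS76}.

\begin{proposition}\label{prop.loop}
It is NP-hard to decide whether a set from $\Eq(\{f,g\},3)$ can loop.
\end{proposition}

\begin{proof}
Take a formula in conjunctive normal form, with variables $x_1,\ldots,x_n$ and
$m$ clauses, $n,m\geq1$. We build a set $E$ out of three kinds of pieces.
\begin{itemize}
\item A {\em bridge} is an equation $A_\ell=B_\ell$. There is one for each
occurrence $\ell$ of a literal in the formula.
\item A {\em hub} is a chain $W_1=W_2,\ldots,W_{d-1}=W_d$ of new variables.
There are hubs $R_0,\ldots,R_n$ and $C_0,\ldots,C_m$. The name of a hub in an
equation stands for one of its variables, a different one each time; $d$ is
the number of such uses.
\item An {\em $f$-link} between $U$ and $V$ consists of $U=f(M)$ and $V=f(M)$,
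with a new variable $M$. A {\em $g$-link} is defined likewise.
\end{itemize}
Each of the literals $x_i,\neg x_i$ gets a {\em route} from $R_{i-1}$ to
$R_i$. If $\ell_1,\ldots,\ell_r$ are the occurrences of the literal, the route
consists of their bridges and of $f$-links between $R_{i-1}$ and $A_{\ell_1}$,
between $B_{\ell_j}$ and $A_{\ell_{j+1}}$ for $j<r$, and between $B_{\ell_r}$
and $R_i$. (For $r=0$ it is a single $f$-link.) For each occurrence $\ell$ in
the $j$-th clause, add $g$-links between $C_{j-1}$ and $A_\ell$, and between
$B_\ell$ and $C_j$. Finally add
\[
  R_0=f(f(Y)),\quad C_0=g(Y),\quad R_n=f(Z),\quad C_m=g(Z). \tag{$**$}
\]
Each variable occurs in $E$ at most three times. Note that an i-solution of a
bridge, a link, or an equation of a hub gives equal values to its two ends.

Assume that an assignment satisfies the formula. The routes of the false
literals, joined within the hubs, form a path $\pi_1$ between the variables
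denoted by $R_0$ and $R_n$ in $(**)$. Choose an occurrence of a true literal
in each clause. Their bridges and $g$-links, joined within the hubs, form a
path $\pi_2$ between the variables denoted by $C_0$ and $C_m$. The paths are
disjoint. Let $K$ consist of $\pi_1$, $\pi_2$ and $(**)$.

A unifier of $K$ would unify $f(f(Y))=f(Z)$ and $g(Y)=g(Z)$, which is
impossible. However $K$ has an i-solution: map the hub and bridge variables of
$\pi_2$ to $g(f^\omega)$, and all the other variables to $f^\omega$. So $K$
cannot clash. By Lemma~\ref{lem.runs} it can loop, and so can $E$.

Conversely, let $D(e\theta)$ consist of a loop, for some $e\in E$ and a
reachable $\theta$. The ends of $e$ are connected in the forest $T$ of
Lemma~\ref{lem.forest}, and $e\notin T$. So $e$ and a path of $T$ form a
simple cycle $K$. As $D(K\theta)$ is a single loop, $K\theta$ has an
i-solution. Hence $K$ has an i-solution $\varphi$.

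We show that $K$ passes through $Y$. Let an edge traversed from $U$ to $V$
have as its weight the number of function symbols on the side of $V$, minus
that on the side of $U$. For an edge of $T$ the weight equals $h(U)-h(V)$. For
$e$ it does not, as the sides of $e\theta$ differ in length. So the total
weight of $K$ is not zero. Bridges and equations of hubs have weight zero. The
two edges of a link can only be traversed together, and their weights cancel.
The same holds for the two edges at $Z$. Only the edges at $Y$ are left.

Removing $Y$ from $K$ gives a simple path from $R_0$ to $C_0$. Under
$\varphi$, the value of its first vertex begins with $f$, and that of its last
vertex with $g$. So the path passes through $Z$. Let $\pi_1$ be its part
before $Z$, and $\pi_2$ its part after $Z$. All the hub and bridge variables
of $\pi_1$ have the same value, beginning with $f$. So $\pi_1$ contains no
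$g$-link, and ends in $R_n$. Similarly, $\pi_2$ contains no $f$-link, and
leads from $C_m$ to $C_0$.

Hence $\pi_1$ contains, for each $i$, the whole route of one of $x_i,\neg
x_i$. Make this literal false. For each clause, $\pi_2$ contains the bridge of
an occurrence in this clause. The bridge is not on $\pi_1$, so its literal is
true. Thus the formula is satisfiable.
\end{proof}

\paragraph{Other alphabets.}
It remains to imitate $f$ and $g$ without increasing the bound on occurrences.

\begin{lemma}\label{lem.transfer}
For each rich $\Sigma$ there is a polynomial time translation $\tau$ from
$\Eq(\{f,g\},3)$ to $\Eq(\Sigma,3)$, such that $\tau E$ can clash (loop) iff
$E$ can. Moreover, $\tau E$ has no i-solution if $E\supseteq E_0$.
\end{lemma}

\begin{proof}
A rich alphabet contains two non-constant symbols, or a constant and a symbol
of arity at least two. In both cases $\tau$ leaves variables unchanged.

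Let $p,q\in\Sigma$ be distinct and non-constant. Translate $f(t)$ into $p(\tau
t,\_,\ldots,\_)$, and $g(t)$ into $q(\tau t,\_,\ldots,\_)$. Call the new
variables {\em dummies}. A {\em padded copy} of a term is obtained in the same
way, but with dummies which need not be distinct. The pairs of padded copies
of $s$ and $t$ are some pairs of dummies, together with a padded copy of the
pair from $D(s=t)$, if there is one. A padded copy of a pair is of the same
kind as the original. Steps preserve being a padded copy. A step on two
dummies does not affect the underlying set over $\{f,g\}$, and the other steps
correspond exactly to the steps for that set.

Let now $c\in\Sigma$ be a constant, and $p\in\Sigma$ have arity at least two.
Write $\langle s,t\rangle$ for $p(s,t,c,\ldots,c)$. Translate $f(t)$ into
$\langle\langle\tau t,c\rangle,c\rangle$, and $g(t)$ into $\langle
c,\langle\tau t,c\rangle\rangle$. Then $\tau$ commutes with applying
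substitutions. Also, $D(\tau E)$ is obtained from $D(E)$ by translating the
open pairs and loops, and replacing each clash by clashes of the form $\langle
u,c\rangle=c$. So again the steps correspond to each other.

In both cases the translations of $f(X)$ and $g(Y)$ have no common instance,
finite or not. This gives the last claim.
\end{proof}

\noindent{\sc Proof} (of Theorem~\ref{th.main}).
A WNSTO set is safe \cite{Dra21a}; here this follows from Lemma~\ref{lem.runs}
and (b). Safety is decidable in polynomial time. So part 1 follows from
Propositions~\ref{prop.two} and \ref{prop.poor}.

In part 2, the upper bounds are given by Lemma~\ref{lem.NP}, and $\tau E_0$ is
safe but not WNSTO. Let $E\in\Eq(\{f,g\},3)$ be variable disjoint from $E_0$.
The set $\tau(E\cup E_0)$ is safe and not unifiable. So it is WNSTO iff $E$
can clash. The set $\tau(E\cup\{f(\_)=g(\_)\})$ can clash, hence is WNSTO. It
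is NSTO iff $E$ cannot loop. Propositions~\ref{prop.clash} and \ref{prop.loop}
complete the proof. $\Box$

\paragraph{Few variables.}
By Lemma~\ref{lem.NP}, WNSTO is polynomial for each fixed number $v$ of
variables. We now show that, unless FPT${}={}$W[1], the bound $N^{O(v)}$
cannot be improved to $c(v)\,N^{O(1)}$ with a computable $c$. By the {\em list
symbols} we mean $[\,]$ and the binary list constructor.

\begin{proposition}\label{prop.W1}
Over an alphabet containing the list symbols, WNSTO is W[1]-hard, with the
number of variables as the parameter.
\end{proposition}

\begin{proof}
Consider a graph with the vertices partitioned into $V_1,\ldots,V_r$, where
$r\geq2$. Existence of a clique with one vertex in each $V_i$ is W[1]-hard in
the parameter $r$ \cite{FHRV09}.

Fix an ordering of all the vertices and edges. For a set $J$ of vertices or
edges and a term $t$, let $L(J,t)$ be the list with one element for each
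vertex and each edge. The element is $[Z|t]$ for the members of $J$, and $Z$
otherwise. By a {\em $Z$-loop} we mean a pair $Z=[Z|u]$. Apart from $Z$-loops,
$D(L(J,t)=L(J',t'))$ is $D(t=t')$ if $J\cap J'\neq\emptyset$, and is empty
otherwise.

Number the two-element subsets of $\{1,\ldots,r\}$ by $p=1,\ldots,m$. Let
$w_0$ be $[\,]$, $w_m$ be $[[\,]]$, and $w_1,\ldots,w_{m-1}$ be variables. Let
the $p$-th subset be $\{i,j\}$, where $i<j$. For $x\in V_i\cup V_j$, let
$J_{p,x}$ be the set of edges between $V_i$ and $V_j$ incident with $x$. Put
$t_{p,x}=L(J_{p,x},w_{p-1})$ if $x\in V_i$, and $t_{p,x}=L(J_{p,x},w_p)$ if
$x\in V_j$. The set $E$ consists of $Z=[Z|Z]$ and, for each $i$ and $x\in
V_i$, of
\[
 X_i=L(\{x\},[U_{p_1},\ldots,U_{p_{r-1}}]),\qquad
 X_i=L(\{x\},[t_{p_1,x},\ldots,t_{p_{r-1},x}]),
\]
where $p_1,\ldots,p_{r-1}$ are the numbers of the subsets containing $i$. It
has at most $r^2$ variables, and is not unifiable. We show that it can clash
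iff the clique exists.

Say that a step on one of the two equations for $x$ {\em selects} $x$. Call
$p$ {\em confirmed} if vertices have been selected in both classes of the
$p$-th subset, and they are adjacent. We claim that for each reachable
$\theta$:
\begin{itemize}
\item $Z\theta$ is $Z$;
\item $X_i\theta$ is $X_i$, or $u\theta$ for a right hand side $u$ belonging
to the only selected vertex of $V_i$;
\item $U_p\theta$ is $U_p$, or $t_{p,x}\theta$ for a selected $x$;
\item $w_p\theta$ is some $w_q$, where each $l$ with
$\min(p,q)<l\leq\max(p,q)$ is confirmed.
\end{itemize}
Assume this for $\theta$, and compute $D(E\theta)$, ignoring $Z$-loops. The
equations for an unbound $X_i$ are open pairs. For a bound $X_i$, with $x$
selected, they yield only $D(U_p\theta=t_{p,x}\theta)$, for the subsets $p$
containing $i$. This is an open pair if $U_p$ is unbound. Otherwise it is
empty, or $p$ is confirmed and it is $D(w_{p-1}\theta=w_p\theta)$. A step on
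any of these pairs preserves the claim.

So the only possible clash is $w_0=w_m$. It requires all the $p$ to be
confirmed, and then the selected vertices form a clique. Conversely, select
the vertices of a clique, and then bind each $U_p$. This yields the pairs
$w_0=w_1,\ldots,w_{m-1}=w_m$, which can clash.
\end{proof}

\section{Consequences for programs}
\label{sec.programs}

A unification $A=H$ is {\em available} in an SLD-tree when $A$ is a selected
atom, and $H$ is a renamed apart clause head with the same predicate symbol. A
program with a query is {\em weakly occur-check free}, under a given selection
rule, if all the unifications available in its SLD-tree are WNSTO
\cite{Dra21b}. For some programs this sufficient condition is exact.

\begin{corollary}\label{cor.quadratic}
Let a query $Q$ and each clause of a program $P$ be quadratic. Under any
selection rule, $P$ with $Q$ is weakly occur-check free iff all the available
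unifications are safe.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop.two}, it suffices to show that each resolvent of a
quadratic query and a quadratic clause $H\leftarrow B$ is quadratic. Let $A$
be the selected atom, and $R$ be the query with $A$ replaced by $B$. Then
$D(A=H)$ and $R$, taken together, are quadratic. A step applied to both of
them preserves this, as in the proof of Proposition~\ref{prop.two}. Since
$A=H$ is unifiable, a complete sequence of steps leaves no pairs. Its result
$\theta$ is an mgu, by (b). The resolvent is a variant of $R\theta$.
\end{proof}

The usual programs for appending and reversing lists have quadratic clauses.

Now consider a fixed clause head $H$, with some argument positions declared as
input. A {\em call} of $H$ is an atom with the same predicate symbol, variable
disjoint from $H$, and ground in the input positions. $H$ is {\em weakly
linear} if each variable repeated in $H$ has an occurrence in an input
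position. In this case $A=H$ is WNSTO for each call $A$
\cite[Lemma 16]{Dra22}. For any other head the problem is as hard as in
general.

\begin{corollary}\label{cor.head}
Let the alphabet contain the list symbols, and let $H$ be not weakly linear.
It is NP-complete to decide, given a call $A$ of $H$, whether $A=H$ is WNSTO.
\end{corollary}

\begin{proof}
Let $X$ be repeated in $H$, and not occur in its input positions. Take a set
$E=\{s_1=t_1,\ldots,s_n=t_n\}$, variable disjoint from $H$. Put
$s=[s_1,\ldots,s_n]$ and $t=[t_1,\ldots,t_n]$. Obtain a call $A$ from $H$ by
replacing the first occurrence of $X$ by $s$, its other occurrences by $t$,
and all the other variables by $[\,]$. Then $D(A=H)$ is $\{X=s,\,X=t\}$. Both
pairs are open, and each step leads to $D(s=t)$, which is $D(E)$. So $A=H$ can
clash (loop) iff $E$ can. By Lemma~\ref{lem.runs}, it is WNSTO iff $E$ is, and
Theorem~\ref{th.main} applies.
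\end{proof}

As an example, take the procedure {\tt pq} of the $n$ queens program of
Fr\"uhwirth, studied in \cite{Dra21a}:
\begin{verbatim}
    pq(I,[I|_],[I|_],[I|_]).
    pq(I,[_|Cs],[_|Us],[_|Ds]) :- pq(I,Cs,Us,Ds).
\end{verbatim}
It is weakly occur-check free for each atomic query with a ground first
argument \cite[Proposition 15]{Dra22}. With no input positions, the
construction above turns the first head into the query ${\it
pq}(s,[t],[t],[t])$. This query is unifiable with the second head, and the
resolvent ${\it pq}(s,[\,],[\,],[\,])$ can clash with each head. So the
program with this query is weakly occur-check free iff $E$ is WNSTO. Thus for
arbitrary atomic queries, weak occur-check freeness of this two-clause program
is NP-hard.

\section{Conclusions}

We determined, for each alphabet and each bound on variable occurrences,
whether every safe equation set has an occur-check free run of MMA. This is so
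exactly when the bound is at most two or the alphabet is poor. In these cases
WNSTO and NSTO are decidable in polynomial time. In all the other cases WNSTO
is NP-complete and NSTO is coNP-complete.

For quadratic programs and queries, nothing is lost by justifying the omission
of the occur-check in each unification through a single run. In general the
method misses some safe sets. Moreover, unless P${}={}$NP, deciding whether it
applies is more difficult than deciding safety, the property it is meant to
establish.

\end{document}
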